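# A Sharp Training Horizon for Neural Feature Dynamics: How Long Deep Transformers Follow Their Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-depth limits are used to predict how Transformers train, but the existing convergence theorem under depth-$\mu$P covers a single update. We determine how long the limit stays accurate. Consider an infinitely wide softmax-attention network of depth $L$, trained for $n$ gradient steps of a small, depth-independent size $\eta$. For the squared loss and any bounded data distribution, every forward and backward feature has mean-square error $O((1+\eta n)^2/L)$, for $\eta n$ up to order $\sqrt L$. No existence or non-degeneracy hypothesis is needed, and the bound extends to one-pass SGD with small noise. The horizon is sharp. On an explicit dataset, a test prediction differs from its limit by a constant after order $\sqrt L$ steps, although attention is still asymptotically uniform.

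## 1. Introduction

Depth-$\mu$P multiplies each residual branch by $L^{-1/2}$ so that training has a large-depth limit (Yang et al., 2024; Bordelon et al., 2024b). For Transformers, the manuscript *A Theory of Feature Learning Dynamics in Transformers*, cited as [NFD], describes this limit by a forward–backward system with uniform attention, called Neural Feature Dynamics. Its Theorem D.1 asserts a mean-square error $C/L$ for infinitely wide attention networks after one update. It assumes that the system has a solution with positive definite covariances.

Related theorems treat residual networks without attention (Yao et al., 2025; Zhang & Hayou, 2026). They also fix the number of updates before the depth grows. Iterating such estimates multiplies the error at every step, which gives at best a horizon logarithmic in $L$.

Attention adds a further obstacle. A uniform-attention network generally cannot fit its labels. The remaining residual keeps driving the queries and keys of the finite-depth network after the limit has stopped moving. We quantify this effect in terms of the training time $\tau=\eta n$.

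*Table 1.* Guarantees for infinitely wide attention networks.

| | [NFD] | This paper |
|---|---|---|
| Updates, general loss | One | Any fixed number |
| Updates, squared loss | One | $o(\sqrt L)$, sharp |
| Mean-square error | $C/L$ | $C(1+\tau)^2/L$ |
| Root-mean-square logit | $O(L^{-1/2})$ | $O((1+\tau)/L)$ |
| Existence and non-degeneracy | Assumed | Not assumed |

Our contributions are the following.

- **A horizon that grows with depth.** The limit is accurate throughout $\tau=o(\sqrt L)$, with no smallness or realizability condition on the labels (Theorem 3.3).
- **Matching breakdown.** A two-sample problem attains our error bound and departs from the limit at $\tau\asymp\sqrt L$ (Theorem 3.4).
- **A comparison of entire landscapes.** On every bounded ball of weight changes, the network and its gradient are within $O(L^{-1/2})$ of their limits (Proposition 3.1). This also gives a corrected, unconditional form of Theorem D.1 for any fixed number of steps.

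## 2. Warm-Up: Neural Feature Dynamics as Gradient Descent

### 2.1. The attention network

We use the architecture of [NFD, Appendix D], with vectors and matrices divided by $\sqrt N$. Put $\varepsilon=L^{-1/2}$. An input $x=(x_1,\dots,x_S)\in(\mathbb R^d)^S$ has token mean $\bar x$. Starting from $h_{0,s}=Ex_s$, layer $\ell$ computes

$$
\begin{gathered}
q_s=Q_\ell h_{\ell-1,s},\quad k_s=K_\ell h_{\ell-1,s},\quad v_s=V_\ell h_{\ell-1,s},\quad b_{\ell,ss'}=\langle q_s,k_{s'}\rangle,\\
a_\ell=\operatorname{softmax}(b_\ell),\quad o_s=\sum_{s'}a_{\ell,ss'}v_{s'},\quad h_{\ell,s}=h_{\ell-1,s}+\varepsilon O_\ell o_s .
\end{gathered}\tag{1}
$$

The softmax acts on rows, and the output is $f=\langle w,h_{L,1}\rangle$. Backpropagation starts from $g_{L,s}=\mathbf 1_{s=1}w$ and computes

$$
\begin{gathered}
\delta o_s=O_\ell^*g_{\ell,s},\qquad p_{\ell,ss'}=a_{\ell,ss'}\langle\delta o_s,v_{s'}-o_s\rangle,\\
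\delta v_s=\sum_{s'}a_{\ell,s's}\delta o_{s'},\quad \delta q_s=\sum_{s'}p_{\ell,ss'}k_{s'},\quad \delta k_s=\sum_{s'}p_{\ell,s's}q_{s'},\\
g_{\ell-1,s}=g_{\ell,s}+\varepsilon(Q_\ell^*\delta q_s+K_\ell^*\delta k_s+V_\ell^*\delta v_s).
\end{gathered}\tag{2}
$$

At width $N$, all parameter entries start as independent $\mathcal N(0,1/N)$ variables. Step $n$ applies a gradient update of size $\eta$ to the attention matrices, using the batch loss $\mathbb E_{\mu_n}\mathcal L(f(x),y)$. The embedding $E$ and readout $w$ stay fixed.

Throughout, inputs lie in a bounded set $\mathcal X$ and labels are bounded. On bounded sets, $\mathcal L'=\partial_f\mathcal L$ is bounded and Lipschitz in $f$.

### 2.2. Infinite width

All depths can be represented on one real Fock space,

$$\mathcal H=\bigoplus_{k\ge0}L^2([0,1];\mathbb R^8)^{\otimes k}\otimes\mathbb R^{d+1}.$$

Let the columns of $E$, together with $w$, be the standard basis of the summand $k=0$. We call these vectors the *roots*. For $\phi\in L^2[0,1]$ and $1\le\alpha\le8$, the creation operator $T_\alpha(\phi)$ prepends a tensor factor equal to $\phi$ in coordinate $\alpha$. Thus

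$$T_\alpha(\phi)^*T_{\alpha'}(\phi')=\mathbf 1_{\alpha=\alpha'}\langle\phi,\phi'\rangle I.$$

With $I_\ell=((\ell-1)/L,\ell/L]$, the operators $T_{\ell,\alpha}=T_\alpha(\sqrt L\,\mathbf 1_{I_\ell})$ are isometries with orthogonal ranges.

Each layer has a query–key space and a value space, both copies of $\mathcal H\oplus\mathcal H$. Define

$$
\begin{aligned}
O_\ell^{0*}u&=(T_{\ell,1}^*u,\ u+T_{\ell,2}^*u),& V_\ell^0u&=(u+T_{\ell,3}^*u,\ T_{\ell,4}^*u),\\
K_\ell^0u&=(T_{\ell,5}^*u,\ u+T_{\ell,6}^*u),& Q_\ell^0u&=(u+T_{\ell,7}^*u,\ T_{\ell,8}^*u).
\end{aligned}\tag{3}
$$

**Proposition 2.1.** *Fix $L$, the number of steps and the batches. As $N\to\infty$, outputs and inner products of features in a common space converge in probability to those of the network trained from (3). Feature coordinates, multiplied by $\sqrt N$, converge in law to centered Gaussians with these inner products as covariances.*

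An isonormal Gaussian process $Z$ on each space therefore couples all depths, with $\mathbb E|Z(u)-Z(u')|^2=\|u-u'\|^2$. Squared distances below are thus coordinate mean-square errors, as in [NFD].

Write each trained matrix as $W_\ell=W^0_\ell+\varepsilon\hat W_\ell$. Regard $\theta=(\hat Q,\hat K,\hat V,\hat O)$ as a step function on the cells $I_\ell$. It belongs to the Hilbert space $\Theta$ of square-integrable functions from $[0,1]$ to quadruples of Hilbert–Schmidt operators.

Since $\|\theta\|^2=\sum_{\ell,W}\|W_\ell-W^0_\ell\|_{\rm HS}^2$, training is gradient descent on step functions in this norm. Denote the output by $f_L(x;\theta)$ and the iterates by $\theta^L_n$. On $I_\ell$,

$$\nabla f_L=\sum_s\big(\delta q_sh_{\ell-1,s}^*,\ \delta k_sh_{\ell-1,s}^*,\ \delta v_sh_{\ell-1,s}^*,\ g_{\ell,s}o_s^*\big).\tag{4}$$

### 2.3. Infinite depth

Let $X(\phi)=T_1(\phi)+T_4(\phi)^*$, and let $U_{t,t'}$ be the propagator of $dU=dX\,U$, constructed in Appendix B. Subscripts $1,2$ on a hatted matrix denote its blocks with respect to $\mathcal H\oplus\mathcal H$. For $\theta\in\Theta$, put $D=\hat O_1+\hat V_2$ and solve

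$$m_t=U_{t,0}E+\int_0^tU_{t,r}D_rm_r\,dr,\qquad \gamma_t=U_{1,t}^*w+\int_t^1U_{r,t}^*D_r^*\gamma_r\,dr.\tag{5}$$

These equations always have unique solutions (Appendix B). The limiting features are

$$
\begin{gathered}
h^\infty_{t,s}=E(x_s-\bar x)+m_t\bar x,\qquad g^\infty_{t,s}=(\mathbf 1_{s=1}-1/S)w+\gamma_t/S,\\
q^\infty=v^\infty=(h^\infty,0),\quad k^\infty=(0,h^\infty),\quad o^\infty=(m_t\bar x,0),\\
\delta o^\infty=(0,g^\infty),\quad\delta v^\infty=(0,\gamma_t/S),\quad\delta q^\infty=\delta k^\infty=0.
\end{gathered}\tag{6}
$$

The output is $f_\infty(x;\theta)=\beta(\theta)\cdot\bar x$, where $\beta=E^*\gamma_0$. The $\hat O_1$ and $\hat V_2$ blocks of $\nabla f_\infty$ both equal $\gamma_t(m_t\bar x)^*$, and its other blocks vanish.

By *NFD* we mean gradient descent $(\theta_n)$ on this model from $\theta_0=0$. In particular,

$$D_t\leftarrow D_t-2\eta\,\gamma_t(m_t\xi_n)^*,\qquad \xi_n=\mathbb E_{\mu_n}[\mathcal L'\,\bar x].\tag{7}$$

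**Remark 2.2.** Theorem D.1 of [NFD] needs two corrections.

First, in its limiting system $\delta o$ is centered and independent of $v$ and $o$. Hence $\delta q=\delta k=0$, and their covariances cannot be positive definite as assumed.

Second, its Eq. (42) omits the accumulated response of a layer's initial weights to updates in other layers. Take $S=1$, $|x|=1$, and one step on $x$. That equation gives the output $-2(\mathrm e-1)\eta\mathcal L'+O(\eta^2)$. The correct output is $-2\mathrm e\,\eta\mathcal L'+O(\eta^2)$, by (10) below. In (5), the response is carried by the annihilation part of $X$. Such terms also appear in Bordelon et al. (2024b).

## 3. The Training Horizon of Deep Transformers

We compare the depth-$L$ network at $\theta_n^L$ with the limit at $\theta_n$ through

$$\mathcal E_n=\|\theta^L_n-\theta_n\|+\sup_{x\in\mathcal X}\Big[\max_{\ell,s,u}\|u_{\ell,s}-u^\infty_{\ell/L,s}\|+\Big(\sum_{\ell}|b_\ell|^2\Big)^{1/2}\Big].$$

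Here $u$ ranges over the ten features in (6), and $|\cdot|$ is the operator norm on token matrices. The logits are summed over layers, so their root mean square is at most $\varepsilon\mathcal E_n$. The output error is at most $\mathcal E_n$.

### 3.1. Uniform approximation of the landscape

**Proposition 3.1.** *For every $R$ there is $C$ such that, for all $L$, all $x\in\mathcal X$ and all step functions with $\|\theta\|\le R$,*

$$\max_{\ell,s}\big(\|h_{\ell,s}-h^\infty_{\ell/L,s}\|+\|g_{\ell,s}-g^\infty_{\ell/L,s}\|\big)+\|\nabla f_L-\nabla f_\infty\|\le C\varepsilon,$$

*where both networks are evaluated at $\theta$.*

The constant does not depend on how $\theta$ was reached. This is what later allows the number of updates to grow.

**Theorem 3.2 (Fixed horizon).** *For every $\eta$ and $n$ there is $C$ such that $\mathcal E_n^2\le C/L$ for all $L$, whenever both models use the same batches.*

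This includes SGD with batch size one. The proof also allows a different depth-independent rate for each matrix, with $2\eta$ in (7) replaced by $\eta_o+\eta_v$.

### 3.2. Convergence over a growing horizon

**Theorem 3.3 (Main theorem).** *Let $\mathcal L=\frac12(f-y)^2$, and let $\mu$ be any bounded data distribution. There are $\eta_0,C>0$, depending only on $\mu$ and $\mathcal X$, with the following property.*

*Train the depth-$L$ network with $\eta\le\eta_0$ on fresh i.i.d. batches of size $B$, where $B=\infty$ means $\mu_n=\mu$. Run NFD with $\mu_n=\mu$. Then for all $L$, $n$ and $B$,*

$$\mathbb E\Big[\min\Big\{1,\max_{j\le n}\mathcal E_j^2\Big\}\Big]\le C(1+\eta n)^2\Big(\frac1L+\frac\eta B\Big).$$

Thus gradient descent follows NFD throughout $\tau=o(\sqrt L)$. One-pass SGD does the same when $\eta/B=O(1/L)$.

### 3.3. Breakdown at the square-root horizon

Take $S=d=2$ and $\bar e=(e_1+e_2)/\sqrt2$, and set

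$$x^{\rm I}=(e_1,e_1),\qquad x^{\rm II}=(\bar e,-\bar e),\qquad x^{\rm test}=(e_2,e_2).$$

**Theorem 3.4 (Sharpness).** *Let $\mu$ be uniform on $(x^{\rm I},y_0)$ and $(x^{\rm II},1)$, where $0<y_0\le1$. Use the squared loss and $B=\infty$. There are absolute constants $\eta_0,\sigma_0>0$ such that, if $\eta\le\eta_0$ and $\sigma=\eta n/\sqrt L\le\sigma_0$, then at step $n$*

$$\Big(\sum_\ell b_{\ell,11}(x^{\rm II})^2\Big)^{1/2}=\frac{y_0\sigma}{\sqrt2\,\mathrm e}+O(y_0^2\sigma+\sigma^2+\varepsilon),$$

$$f_L(x^{\rm test};\theta^L_n)=\frac{y_0\sigma^2}{4\mathrm e}+O(y_0^2\sigma^2+\sigma^3+\varepsilon),\qquad f_\infty(x^{\rm test};\theta_n)=0.$$

*The implied constants are absolute.*

Fix a small $y_0$. The first formula and Theorem 3.3 give $\mathcal E_n^2\asymp\tau^2/L$ for $C\le\tau\le c\sqrt L$. The second gives a nonvanishing prediction error at $\tau\sim\sigma\sqrt L$, for every sufficiently small $\sigma>0$.

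The mechanism is as follows. Uniform attention cannot fit $x^{\rm II}$, whose token mean is zero. Its residual moves the queries and keys linearly in time, and these move the value and output matrices quadratically. At breakdown, every attention weight on this dataset is still $1/2+O(L^{-1/2})$.

## 4. Conclusion

The uniform-attention limit describes $o(\sqrt L)$ steps of gradient descent, and in general no more. Nearly uniform attention maps therefore do not certify that its predictions are accurate.

Like Theorem D.1 of [NFD], our results take the width limit first and concern single-head attention without MLP or normalization layers. We keep the embedding and readout fixed, and the growing horizon uses the squared loss. We do not claim that the dependence on $\eta/B$ is optimal.

## A. The Infinite-Width Limit

*Proof of Proposition 2.1.* A *word vector* is a composable product of initial matrices and their transposes, applied to a root. By induction over the computation, each feature is a finite linear combination of word vectors, and each weight increment is a finite linear combination of their outer products. The coefficients are continuous functions of finitely many inner products of word vectors. These functions do not depend on the ambient Hilbert space, so it suffices to identify the limiting inner products.

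We use Voiculescu's asymptotic freeness theorem (Voiculescu, 1991; for real entries see also Yang, 2020). It states that the normalized trace of a word $\mathsf w$ in independent $\mathcal N(0,1/N)$ matrices and their transposes converges in probability to a number $\varphi(\mathsf w)$. This number is the vacuum expectation of the same word in operators $\iota_W+\iota_{W^\top}^*$, where the $\iota$'s create orthonormal vectors in a full Fock space.

The roots are independent Gaussian vectors, and the matrix norms are bounded in probability. Given the matrices, $\langle e,\mathsf we'\rangle$ thus has variance $O(1/N)$ for any roots $e,e'$. It therefore converges to $\mathbf 1_{e=e'}\varphi(\mathsf w)$.

The operators (3) have the same form. Their $\iota$'s are the two inclusions of $\mathcal H$ in each internal space and the maps

$$(u,u')\mapsto T_{\ell,\alpha}u+T_{\ell,\alpha+1}u',\qquad\alpha=1,3,5,7.$$

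All are isometries. Those with a common target have ranges orthogonal to each other and to the roots. These relations evaluate every $\langle e,\mathsf we'\rangle$ exactly as in Voiculescu's model.

Finally, the finite network's law is invariant under independent rotations of the residual space and of each internal space. A row of a uniform orthonormal frame, multiplied by $\sqrt N$, converges to a standard Gaussian vector. This gives the coordinate limit. ∎

## B. Propagators

Let $(J_i)$ and $(J'_j)$ be finite families of isometries, each with pairwise orthogonal ranges. For scalar or matrix coefficients $z_{ij}$,

$$\Big\|\sum z_{ij}\otimes J_iJ_j'^*\Big\|\le\|(z_{ij})\|_{\rm op}\le\Big(\sum|z_{ij}|^2\Big)^{1/2}.\tag{8}$$

Indeed, the operator factors as an isometry, the block matrix $(z_{ij})$, and the adjoint of an isometry. This is the standard argument behind the inequalities of Haagerup (1979) and Bożejko (1991).

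### B.1. The limiting propagator

Define $X_k(\phi_k\otimes\dots\otimes\phi_1)=X(\phi_k)\cdots X(\phi_1)$ and extend linearly. Since $T_4(\phi)^*T_1(\phi')=0$, only the $k+1$ terms with all creation operators on the left survive. Expansion in an orthonormal basis and (8) give $\|X_k(\kappa)\|\le(k+1)\|\kappa\|_{L^2}$. We may therefore extend $X_k$ to $L^2([0,1]^k)$ and set

$$U_{t,t'}=\sum_{k\ge0}X_k\big(\mathbf 1\{t>t_k>\dots>t_1>t'\}\big).$$

The simplex has volume $(t-t')^k/k!$, so $\|U_{t,t'}-I\|\le C\sqrt{t-t'}$. Splitting it at $r$ gives $U_{t,r}U_{r,t'}=U_{t,t'}$. For roots $e,e'$,

$$\langle e,U_{t,t'}e'\rangle=\langle e,e'\rangle,\qquad\|U_{t,t'}e\|^2=\|U_{t,t'}^*e\|^2=\mathrm e^{t-t'}.\tag{9}$$

Next let

$$P_{t,t'}=\sum_{k\ge0}\int_{t>r_k>\dots>r_1>t'}U_{t,r_k}D_{r_k}U_{r_k,r_{k-1}}\cdots D_{r_1}U_{r_1,t'}\,dr.$$

The $k$th term is a $k$-linear map of $D\in L^2$ with norm at most $C^{k+1}(t-t')^{k/2}/\sqrt{k!}$. Hence, on balls of $\Theta$, $P$ and its first two derivatives in $\theta$ are bounded, and $P$ is $\frac12$-Hölder in depth. Also $P_{t,r}P_{r,t'}=P_{t,t'}$.

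The functions $m_t=P_{t,0}E$ and $\gamma_t=P_{1,t}^*w$ solve (5), uniquely by Grönwall's inequality. The derivative of $P_{1,0}$ in direction $\dot D$ is $\int P_{1,t}\dot D_tP_{t,0}\,dt$. This proves the formula for $\nabla f_\infty$, and for fixed $\xi\in\mathbb R^d$,

$$\|\nabla(\beta\cdot\xi)\|^2=2\int_0^1\|\gamma_t\|^2\|m_t\xi\|^2dt.\tag{10}$$

By (9), this equals $2\mathrm e|\xi|^2$ at $\theta=0$, and $\beta(0)=0$.

### B.2. Propagators with arbitrary attention

Operators on $\mathcal H$ act tokenwise on $\mathbb R^S\otimes\mathcal H$. Let $\bar a$ be the uniform attention matrix and put $\mathbf U=(I-\bar a)\otimes I+\bar a\otimes U$. By (3),

$$A^0_\ell:=O^0_\ell V^0_\ell=T_{\ell,1}+T_{\ell,4}^*+T_{\ell,1}T_{\ell,3}^*+T_{\ell,2}T_{\ell,4}^*.$$

For any row-stochastic matrices $a_\ell$, define

$$U^a_{j,i}=(I+\varepsilon a_j\otimes A^0_j)\cdots(I+\varepsilon a_{i+1}\otimes A^0_{i+1}).$$

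**Lemma B.1.** *The following hold with $C$ depending only on $S$.*

*(a) $\|U^a_{j,i}\|\le C$ and $\|U^a_{j,i}-\mathbf U_{j/L,i/L}\|\le C\varepsilon\big(1+(\sum_\ell|a_\ell-\bar a|^2)^{1/2}\big)$.*

*(b) For every $u$ and $\alpha$,*

$$\sum_{\ell>i}\|T_{\ell,\alpha}^*U^a_{\ell-1,i}u\|^2+\sum_{\ell\le j}\|T_{\ell,\alpha}^*(U^a_{j,\ell})^*u\|^2\le C\|u\|^2.$$

*(c) For every sequence $(u_\ell)$ and every $\alpha$,*

$$\Big\|\sum_{\ell>i}(U^a_{\ell-1,i})^*T_{\ell,\alpha}u_\ell\Big\|^2+\Big\|\sum_{\ell\le j}U^a_{j,\ell}T_{\ell,\alpha}u_\ell\Big\|^2\le C\sum_\ell\|u_\ell\|^2.$$

*Proof.* The order-$k$ term of $U^a_{j,i}$ is

$$\varepsilon^k\sum_{j\ge\ell_k>\dots>\ell_1>i}a_{\ell_k}\cdots a_{\ell_1}\otimes A^0_{\ell_k}\cdots A^0_{\ell_1}.$$

Products of stochastic matrices have norm at most $\sqrt S$. An annihilation operator followed by a creation operator of another layer gives zero. So only $3k+1$ patterns survive:

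- $k+1$ *pure* patterns $T_1\cdots T_1T_4^*\cdots T_4^*$;
- $2k$ *mixed* patterns, with one factor $T_1T_3^*$ or $T_2T_4^*$ between the two groups.

**(a)** By (8), each pattern contributes at most $\varepsilon^k\binom Lk^{1/2}\sqrt S\le\sqrt{S/k!}$. Summing gives the first bound.

Next, $|a_{\ell_k}\cdots a_{\ell_1}-\bar a|\le S\sum_r|a_{\ell_r}-\bar a|$ for $k\ge1$. By (8), replacing $a$ by $\bar a$ changes each pattern by at most

$$S\varepsilon\Big(\frac{k}{(k-1)!}\sum_\ell|a_\ell-\bar a|^2\Big)^{1/2}.$$

It remains to treat $a=\bar a$. The coefficient matrix of a mixed pattern is block diagonal in the layer of its middle factor. Each block has at most $\binom L{k-1}$ nonzero entries, of norm $\varepsilon^k$. Hence the pattern has norm at most $\varepsilon/\sqrt{(k-1)!}$.

The pure patterns sum to $\bar a\otimes X_k(\kappa)$, where $\kappa$ indicates the simplex points whose coordinates lie in distinct cells. The omitted points have volume at most $\binom k2/(Lk!)$. Summing these errors over $k$ proves (a).

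**(b)** For $\ell'\ne\ell$ we have $T_{\ell,\alpha}^*A^0_{\ell'}=T_{\ell,\alpha}^*T_{\ell',4}^*$. By Cauchy–Schwarz, the order-$k$ term of $T_{\ell,\alpha}^*U^a_{\ell-1,i}u$ has squared norm at most

$$\frac S{k!}\sum_{\ell_k>\dots>\ell_1}\|T_{\ell,\alpha}^*T_{\ell_k,4}^*\cdots T_{\ell_1,4}^*u\|^2.$$

By Bessel's inequality, the sum of this over $\ell$ is at most $S\|u\|^2/k!$. Minkowski's inequality in $k$ gives the first estimate. The second is identical, using $T_{\ell,\alpha}^*A^{0*}_{\ell'}=T_{\ell,\alpha}^*T_{\ell',1}^*$.

**(c)** This is the adjoint of (b). ∎

## C. Forward and Backward Passes

We prove Proposition 3.1. Constants depend only on $R$, $S$ and $\mathcal X$. Bold vectors collect all tokens, and $\|\cdot\|_2$ is the $\ell^2$ norm over layers.

Let $\rho_\ell$ be the norm of the value of $\theta$ on $I_\ell$, so that $\|\varepsilon\rho\|_2\le R$. Put

$$A_\ell=O_\ell V_\ell,\qquad G_\ell=K_\ell^*Q_\ell,\qquad[u]_\ell=\sum_\alpha\|T_{\ell,\alpha}^*u\|.$$

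By (3), the following hold up to errors $O([u]_\ell+\varepsilon\rho_\ell\|u\|)$:

$$
\begin{gathered}
Q_\ell u,\ V_\ell u\approx(u,0),\qquad K_\ell u,\ O_\ell^*u\approx(0,u),\\
A_\ell u\approx T_{\ell,1}u,\quad A_\ell^*u\approx T_{\ell,4}u,\quad G_\ell u\approx T_{\ell,5}u,\quad G_\ell^*u\approx T_{\ell,8}u.
\end{gathered}\tag{11}
$$

Write $A_\ell=A^0_\ell+\varepsilon\Delta_\ell$. Dropping the layer index,

$$\Delta=\hat OV+O^0\hat V,\qquad\Delta^*=\hat V^*O^*+V^{0*}\hat O^*.$$

Thus $\|\Delta_\ell\|\le C\rho_\ell$. With errors $\rho_\ell$ times those in (11),

$$\Delta u\approx Du+T_{\ell,1}\hat V_1u+T_{\ell,2}\hat V_2u,\qquad\Delta^*u\approx D^*u+T_{\ell,3}\hat O_1^*u+T_{\ell,4}\hat O_2^*u.\tag{12}$$

### C.1. Forward pass

Let $a$ be the attention matrices that the network actually computes. Then

$$\mathbf h_j=\sum_{i\le j}U^a_{j,i}\mathbf z_i,\qquad\mathbf z_0=\mathbf h_0,\quad\mathbf z_\ell=L^{-1}(a_\ell\otimes\Delta_\ell)\mathbf h_{\ell-1}.\tag{13}$$

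Since $\sum\rho_\ell/L\le R$, Grönwall's inequality bounds $\max\|\mathbf h_\ell\|$ and $\sum\|\mathbf z_\ell\|$.

Set $\zeta_\ell=\varepsilon\rho_\ell+[\mathbf h_{\ell-1}]_\ell$. Lemma B.1(b) and Minkowski's inequality give $\|\zeta\|_2\le C$. By (11), $|b_\ell|+|a_\ell-\bar a|\le C\zeta_\ell$. Hence $U^a=\mathbf U+O(\varepsilon)$ by Lemma B.1(a).

By (12),

$$\mathbf z_\ell=L^{-1}(\bar a\otimes D_\ell)\mathbf h_{\ell-1}+\sum_{\alpha=1,2}T_{\ell,\alpha}u_{\ell,\alpha}+O(\rho_\ell\zeta_\ell/L),\qquad\|u_{\ell,\alpha}\|\le C\rho_\ell/L.$$

In (13), the middle terms contribute $O(\varepsilon)$ by Lemma B.1(c). The last terms contribute $O(\varepsilon)$ by Cauchy–Schwarz. Therefore

$$\mathbf h_j=\mathbf U_{j/L,0}\mathbf h_0+\frac1L\sum_{\ell\le j}\mathbf U_{j/L,\ell/L}(\bar a\otimes D_\ell)\mathbf h_{\ell-1}+O(\varepsilon).$$

By (5) and Hölder continuity, $\mathbf h^\infty_{j/L}$ satisfies the same relation. Grönwall's inequality gives $\mathbf h_j=\mathbf h^\infty_{j/L}+O(\varepsilon)$.

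### C.2. Backward pass

By (2), $\mathbf g_i=\sum_{j\ge i}(U^a_{j,i})^*\mathbf y_j$, where $\mathbf y_L=\mathbf g_L$ and

$$\mathbf y_{\ell-1}=L^{-1}(a_\ell\otimes\Delta_\ell)^*\mathbf g_\ell+\varepsilon(p_\ell\otimes G_\ell^*+p_\ell^\top\otimes G_\ell)\mathbf h_{\ell-1}.$$

By (11), $|p_\ell|\le C(\zeta_\ell\|\mathbf g_\ell\|+[\mathbf g_\ell]_\ell)$. With $Y_i=\sum_{j\ge i}\|\mathbf y_j\|$, Lemma B.1 gives, for $i\ge1$,

$$\max_{\ell\ge i}\|\mathbf g_\ell\|+\Big(\sum_{\ell\ge i}\big([\mathbf g_\ell]_\ell^2+|p_\ell|^2\big)\Big)^{1/2}\le CY_i.$$

Cauchy–Schwarz now yields

$$Y_i-Y_j\le C_1\sqrt{(j-i)/L}\;Y_{i+1}\qquad(i<j).$$

If $L\ge4C_1^2$, then $Y$ at most doubles over each block of $\lfloor L/(4C_1^2)\rfloor$ layers, and the number of blocks is bounded. Otherwise $Y_0\le(1+C_1)^L$. In both cases $Y_0\le C$. Thus $\bar\zeta_\ell=\zeta_\ell+[\mathbf g_\ell]_\ell$ satisfies

$$\|\bar\zeta\|_2\le C,\qquad|b_\ell|+|p_\ell|\le C\bar\zeta_\ell.\tag{14}$$

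Since $\rho_\ell/L\le\varepsilon\bar\zeta_\ell$, (11) and (12) give

$$\mathbf y_{\ell-1}=L^{-1}(\bar a\otimes D_\ell^*)\mathbf g_\ell+\sum_{\alpha=3,4,5,8}T_{\ell,\alpha}u_{\ell,\alpha}+O(\varepsilon\bar\zeta_\ell^2),\qquad\|u_{\ell,\alpha}\|\le C\varepsilon\bar\zeta_\ell.$$

By Lemma B.1(c) and (14), the last two terms contribute $O(\varepsilon)$ to $\mathbf g_i$. Comparison with (5), as in the forward pass, gives $\mathbf g_i=\mathbf g^\infty_{i/L}+O(\varepsilon)$.

### C.3. Internal features and gradients

By (1), (2), (11) and (14), every feature satisfies

$$\|u_{\ell,s}-u^\infty_{t,s}\|\le C(\varepsilon+\bar\zeta_\ell)\qquad(t\in I_\ell).\tag{15}$$

Substituting the limiting features (6) into (4) produces $\nabla f_\infty$. Therefore

$$\|\nabla f_L-\nabla f_\infty\|^2\le\frac CL\sum_\ell(\varepsilon+\bar\zeta_\ell)^2\le \frac CL.\qquad∎$$

## D. Convergence of Training

### D.1. From parameters to features

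**Lemma D.1.** *Suppose $\|\theta^L_n\|$, $\max_{j\le n}\|\theta_j\|$ and $\eta\sum_{j<n}|\xi_j|$ are at most $R$. Put $\mathsf d=\|\theta^L_n-\theta_n\|$. Then $\mathcal E_n\le C_R(\varepsilon+\mathsf d)$.*

*Proof.* **Features.** Let $\Pi$ project onto the orthogonal complement of the Fock space over $[0,1]\setminus I_\ell$. Then $T_{\ell,\alpha}^*=T_{\ell,\alpha}^*\Pi$.

Split $U_{t,t'}$ at the endpoints of $I_\ell$. The outer factors commute with $\Pi$, and the middle factor is $I+O(\varepsilon)$. Hence $\|\Pi U-U\Pi\|\le C\varepsilon$.

At NFD step $j$, let $\pi_j=\sup_t(\|\Pi D_t\|+\|\Pi D_t^*\|)$. Equations (5) and (7) give

$$\|\Pi m_t\|+\|\Pi\gamma_t\|\le C(\varepsilon+\pi_j),\qquad\pi_{j+1}\le\pi_j+C\eta|\xi_j|(\varepsilon+\pi_j).$$

So $\pi_n\le C\varepsilon$, and $[\mathbf h^\infty_t]_\ell+[\mathbf g^\infty_t]_\ell\le C\varepsilon$ at $\theta_n$.

The NFD updates also give $\sup_t\|\theta_n(t)\|\le C$. Hence $\varepsilon\rho_\ell\le\mathsf d+C\varepsilon$ at $\theta^L_n$. Proposition 3.1 and the Lipschitz dependence of (6) on $\theta$ now give $\max_\ell\bar\zeta_\ell\le C(\varepsilon+\mathsf d)$. Apply (15).

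**Logits.** Let $\Pi'$ project onto the orthogonal complement of the Fock space over coordinates $\alpha\le4$. It commutes with $U$, $U^a$ and, acting blockwise, $O^0_\ell$. Along NFD, induction gives $\Pi'm=0$ and $\Pi'\gamma=0$. So $\Pi'\hat O$, $\Pi'\hat V$, $\hat Q$ and $\hat K$ all vanish at $\theta_n$.

At $\theta^L_n$ we therefore have $\sum_i\|\Pi'\mathbf z_i\|\le C\mathsf d$ in (13). By (3),

$$|b_\ell|\le C\Big(\sum_{\alpha\ge5}\|T_{\ell,\alpha}^*\Pi'\mathbf h_{\ell-1}\|+\varepsilon\|\hat Q_\ell\|+\varepsilon\|\hat K_\ell\|\Big).$$

Lemma B.1(b) gives $\|b\|_2\le C\mathsf d$. ∎

*Proof of Theorem 3.2.* By Proposition 3.1, outputs and gradients are bounded on balls, uniformly in $L$. Both trajectories therefore stay for $n$ steps in a ball independent of $L$. On that ball,

$$\|\theta^L_{j+1}-\theta_{j+1}\|\le C\|\theta^L_j-\theta_j\|+C\varepsilon.$$

Iterate and apply Lemma D.1. ∎

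### D.2. Long-time stability of the limit

Let $\Sigma=\mathbb E_\mu[\bar x\bar x^\top]$, choose $\beta^\circ$ with $\Sigma\beta^\circ=\mathbb E_\mu[y\bar x]$, and put $\Phi(\theta)=\Sigma^{1/2}(\beta(\theta)-\beta^\circ)$. Up to a constant, the limiting risk is $\mathcal R=\frac12|\Phi|^2$. Let $F(\theta)=\theta-\eta\nabla\mathcal R(\theta)$.

**Lemma D.2.** *There are positive constants $R_0,\eta_0,c,C$, depending only on $\Sigma$ and an upper bound for $|\Phi(0)|$, such that the following hold for $\eta\le\eta_0$.*

*(a) For all $n$, $\|\theta_n\|\le R_0$ and $|\Phi(\theta_n)|\le\mathrm e^{-c\eta n}|\Phi(0)|$.*

*(b) Let $\vartheta_0=0$ and $\vartheta_{j+1}=F(\vartheta_j)+\mathsf e_j$, with $\Lambda=\sum_{j<n}\|\mathsf e_j\|\le c$. Then $\|\vartheta_n-\theta_n\|\le C\Lambda$, and for $j<n$,*

$$|\Phi(\vartheta_{j+1})|\le(1-c\eta)|\Phi(\vartheta_j)|+C\|\mathsf e_j\|.\tag{16}$$

*Proof.* The case $\Sigma=0$ is trivial, so assume $\Sigma\ne0$.

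**A gradient lower bound.** The series for $P$ gives $\|P_{t,0}-I\|\le\frac12$ when $t\le c/(1+\|\theta\|)^2$. For such $t$ we have $\|m_t\xi\|\ge|\xi|/2$. We also have $\|\gamma_t\|\ge\frac23\|\gamma_0\|$, because $\gamma_0=P_{t,0}^*\gamma_t$. Apply (10) with $\xi=\Sigma^{1/2}\Phi$, noting that $\Phi$ lies in the range of $\Sigma$. This gives

$$\|\nabla\mathcal R(\theta)\|\ge c_1\frac{\|\gamma_0(\theta)\|}{1+\|\theta\|}\,|\Phi(\theta)|.\tag{17}$$

**Bounded path length.** Write $\Phi_j=\Phi(\theta_j)$ and $\lambda_j=\sum_{i<j}\|\theta_{i+1}-\theta_i\|$. Suppose that the descent inequality

$$|\Phi(F\theta)|^2\le|\Phi(\theta)|^2-\eta\|\nabla\mathcal R(\theta)\|^2\tag{18}$$

holds at $\theta_j$ for all $j<n$. Then (17) implies

$$|\Phi_j|-|\Phi_{j+1}|\ge\frac{c_1}2\|\gamma_0(\theta_j)\|\log\frac{1+\lambda_{j+1}}{1+\lambda_j}.\tag{19}$$

By (9), there is an absolute $r_0>0$ such that $\|\gamma_0\|\ge\frac12$ whenever $\|\theta\|\le r_0$. Once $\lambda_j>r_0$, summing (19) and using $\beta(0)=0$ gives

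$$\|\Sigma\|^{1/2}\|\gamma_0(\theta_j)\|\ge|\Phi_j-\Phi_0|\ge\frac{c_1}4\log(1+r_0).$$

Hence $\|\gamma_0(\theta_j)\|\ge c_2>0$ for all $j\le n$. Summing (19) again gives $\log(1+\lambda_n)\le2|\Phi_0|/(c_1c_2)$. So $\lambda_n\le R_0$, with $R_0$ independent of $\eta$ and $n$.

Let $J$ be the derivative of $\Phi$. Choose $\eta_0\le1$ so that, on the ball of radius $R_0+3$, the quantities $\|\nabla\mathcal R\|$, $\operatorname{Lip}\nabla\mathcal R$ and $\|J\|^2$ are at most $1/\eta_0$. Then (18) holds on the ball of radius $R_0+2$, which closes the induction.

Choose $r_1\le1$ so that $\|\gamma_0\|\ge c_2/2$ within distance $r_1$ of the trajectory. In this tube, (17) and (18) give $|\Phi(F\theta)|\le(1-c\eta)|\Phi(\theta)|$. This proves (a).

**Near non-expansiveness.** Take $\theta,\theta'$ in the tube. Put $u=\theta-\theta'$, $\omega=\Phi(\theta)-\Phi(\theta')$ and $\varrho=|\Phi(\theta)|+|\Phi(\theta')|$. Then

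$$F\theta-F\theta'=u-\eta J(\theta)^*\omega+O(\eta\varrho\|u\|),\qquad J(\theta)u=\omega+O(\|u\|^2).$$

Since $\eta\|J\|^2\le1$,

$$\|u-\eta J(\theta)^*\omega\|^2\le\|u\|^2-\eta|\omega|^2+C\eta|\omega|\|u\|^2.$$

As $|\omega|\le\varrho$, it follows that

$$\|F\theta-F\theta'\|\le(1+C\eta\varrho)\|\theta-\theta'\|.\tag{20}$$

**Perturbed trajectories.** While $\|\vartheta_j-\theta_j\|\le r_1$, the contraction in the tube gives (16). Summing (16) gives $\eta\sum_j|\Phi(\vartheta_j)|\le C$. Together with (a), this bounds the product of the factors in (20). Hence $\|\vartheta_{j+1}-\theta_{j+1}\|\le C\Lambda$. For small $c$ this is at most $r_1$, so induction proves (b). ∎

### D.3. Proof of Theorem 3.3

If $\|\theta^L_j\|\le R_0+2$, let $\nu_j$ be the batch gradient of the *limiting* model at $\theta^L_j$, minus $\nabla\mathcal R(\theta^L_j)$. Otherwise let $\nu_j=0$. These are martingale differences with $\mathbb E\|\nu_j\|^2\le C/B$. Define

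$$M_0=0,\qquad M_{j+1}=(1-\eta)M_j-\eta\nu_j.$$

Then $\mathbb E\|M_j\|^2\le C\eta/B$ and $M_j=-\eta\sum_{i<j}(M_i+\nu_i)$. Put

$$\Omega=\varepsilon\tau+\eta\sum_{j<n}\|M_j\|+\max_{j\le n}\|M_j\|.$$

Minkowski's and Doob's inequalities give $\mathbb E\,\Omega^2\le C(1+\tau)^2(1/L+\eta/B)$.

Set $\vartheta_j=\theta^L_j-M_j$. When $\|\vartheta_j-\theta_j\|\le1$ and $\|M_j\|\le1$, Proposition 3.1 gives

$$\vartheta_{j+1}=F(\vartheta_j)+\mathsf e_j,\qquad\|\mathsf e_j\|\le C\eta(\varepsilon+\|M_j\|).$$

If $\Omega$ is below a small constant, induction using Lemma D.2(b) yields

$$\max_{j\le n}\|\theta^L_j-\theta_j\|\le C\Omega.\tag{21}$$

Lemma D.2(a) gives $\eta\sum_j|\xi_j|\le C$, so Lemma D.1 applies with a constant independent of $n$. Thus

$$\min\Big\{1,\max_{j\le n}\mathcal E_j\Big\}\le C(\varepsilon+\Omega).$$

For larger $\Omega$ this holds trivially. Square and take expectations. ∎

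## E. The Two-Sample Example

We prove Theorem 3.4. Constants are uniform in $y_0\le1$ and $\eta\le\eta_0$. Write $\sigma_j=\varepsilon\eta j$ and $r_j=f_L(x^{\rm I};\theta^L_j)-y_0$. For $\sigma_j\le\sigma_0$, (21), (16) and Proposition 3.1 give

$$\|\theta^L_j-\theta_j\|\le C\sigma_j,\qquad|r_j|\le C(\mathrm e^{-c\eta j}+\varepsilon).$$

Consequently,

$$\eta\sum_{j<n}|r_j|\le C,\qquad\eta\sum_{j<n}|r_j|\sigma_j^k\le C(\varepsilon+\sigma_n^{k+1})\quad(k=1,2).\tag{22}$$

### E.1. The gradient of the unfitted sample

On $x^{\rm II}$, the two tokens stay opposite: $\mathbf h_\ell=(z_\ell,-z_\ell)$, with $z_0=z:=E\bar e$. Put

$$\omega_\ell=g_{\ell,1}-g_{\ell,2},\qquad\mathsf b_\ell=b_{\ell,11},\qquad\mathsf p_\ell=\operatorname{sech}^2(\mathsf b_\ell)\langle\omega_\ell,A_\ell z_{\ell-1}\rangle.$$

The exact recursions are

$$
\begin{aligned}
z_\ell-z_{\ell-1}&=\varepsilon\tanh(\mathsf b_\ell)A_\ell z_{\ell-1},\\
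\omega_{\ell-1}-\omega_\ell&=\varepsilon\tanh(\mathsf b_\ell)A_\ell^*\omega_\ell+\varepsilon\mathsf p_\ell(G_\ell+G_\ell^*)z_{\ell-1}.
\end{aligned}
$$

Proposition 3.1 gives $z_\ell=z+O(\varepsilon)$ and $\omega_\ell=w+O(\varepsilon)$.

By (11), $|\mathsf b_i|+|\mathsf p_i|\le C\bar\zeta_i$. So each increment at layer $i$ is a sum of vectors in the ranges of the $T_{i,\alpha}$, plus a remainder $O(\varepsilon\bar\zeta_i^2)$. The operators $T_{\ell,\alpha}^*$ annihilate $z$, $w$ and those ranges for $i\ne\ell$. Bessel's and Minkowski's inequalities, applied to the remainders, give

$$\Big(\sum_\ell\big([z_{\ell-1}]_\ell^2+[\omega_\ell]_\ell^2\big)\Big)^{1/2}\le C\varepsilon\sum_i\bar\zeta_i^2\le C\varepsilon.\tag{23}$$

Define scalar functions of depth by

$$\chi=\langle z,(\hat Q_2+\hat K_1)z\rangle,\qquad\psi=\langle w,Dz\rangle,$$

and let $\rho_*=\max_\ell\rho_\ell$. Expanding $W=W^0+\varepsilon\hat W$ shows that $\mathsf b_\ell-\varepsilon\chi_\ell$ and $\langle\omega_\ell,A_\ell z_{\ell-1}\rangle-\varepsilon\psi_\ell$ are both

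$$O\big([z_{\ell-1}]_\ell+[\omega_\ell]_\ell+\varepsilon^2\rho_\ell(1+\rho_\ell)\big).$$

With (23), this gives

$$\max_\ell(|\mathsf b_\ell|+|\mathsf p_\ell|)+\|\mathsf b-\varepsilon\chi\|_2+\|\mathsf p-\varepsilon\psi\|_2\le C\varepsilon(1+\rho_*).\tag{24}$$

On $I_\ell$, the gradient $\nabla f_L(x^{\rm II})$ equals

$$\big(\mathsf p_\ell K_\ell z_{\ell-1}z_{\ell-1}^*,\ \ \mathsf p_\ell Q_\ell z_{\ell-1}z_{\ell-1}^*,\ \ \tanh(\mathsf b_\ell)O_\ell^*\omega_\ell z_{\ell-1}^*,\ \ \tanh(\mathsf b_\ell)\omega_\ell(V_\ell z_{\ell-1})^*\big).$$

The gradient at $x^{\rm I}$ is bounded on each cell. One update therefore increases $\rho_*$ by at most $C\eta|r_j|+C\eta\varepsilon(1+\rho_*)$. By (22) and Grönwall's inequality, $\rho_*\le C$ throughout.

The residual at $x^{\rm II}$ is $-1+O(\varepsilon)$. At $x^{\rm I}$ the tokens coincide, so the query and key gradients vanish. Index $\chi,\psi,D$ now by the training step of the depth-$L$ network. With errors measured in $L^2$ over depth, (24) and Proposition 3.1 give

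$$\chi_{j+1}=\chi_j+\eta\varepsilon\psi_j+O(\eta\varepsilon^2),\tag{25}$$

$$D_{j+1}=D_j-\eta r_j\,\gamma(me_1)^*+\eta\varepsilon\chi_j\,wz^*+O(\eta\varepsilon|r_j|+\eta\varepsilon^2).\tag{26}$$

Here $\gamma$ and $m$ solve (5) at $\theta^L_j$.

### E.2. Growth of the logits

By Lemma D.2(a), $\theta_j$ converges exponentially to some $\theta_*$ with $\beta_1(\theta_*)=y_0$. Each NFD step is a multiple of $\nabla\beta_1(\theta_j)$, and the absolute values of these multiples sum to $O(y_0)$. Hence $\|\theta_j\|\le Cy_0$, and $\theta_*=\lambda\nabla\beta_1(0)+O(y_0^2)$ for some scalar $\lambda$.

By (10), $y_0=2\mathrm e\lambda+O(y_0^2)$. By (9), the function $\psi$ associated with $\nabla\beta_1(0)$ is the constant $\sqrt2$. The function associated with $\theta_*$ is therefore

$$\psi_*=\frac{y_0}{\sqrt2\,\mathrm e}+O(y_0^2)\quad\text{in }L^2[0,1].$$

Since $\psi_j=\psi_*+O(\sigma_j+\mathrm e^{-c\eta j})$, summing (25) gives

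$$\chi_n=\sigma_n\psi_*+O(\varepsilon+\sigma_n^2).\tag{27}$$

By (24), $\|\mathsf b\|_2=\|\chi_n\|_{L^2}+O(\varepsilon)$. This proves the first formula.

### E.3. Drift of the test prediction

Let $\mathsf P$ project onto the part of $\mathcal H$ whose last tensor factor is the root $Ee_2$. It commutes with $U$ and annihilates $w$ and $Ee_1$. By (5),

$$\|\mathsf Pm_te_1\|\le C\|\mathsf PD\|,\qquad\|\mathsf P\gamma_t\|\le C\|D\mathsf P\|,\qquad\beta_2=\int_0^1\langle\gamma_t,D(t)\mathsf P\,U_{t,0}Ee_2\rangle\,dt.\tag{28}$$

Along NFD, (7) and induction give $\mathsf PD=D\mathsf P=0$. Thus $f_\infty(x^{\rm test};\theta_n)=0$, and the depth-$L$ network satisfies $\|D_j\mathsf P\|\le C\sigma_j$.

Multiply (26) on the left by $\mathsf P$ and sum. By (22) and (28),

$$\|\mathsf PD_j\|\le C(\varepsilon+\sigma_j^2).$$

Now multiply (26) on the right by $\mathsf P$ and sum. The last bound, (22), (27) and (28) give

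$$D_n\mathsf P=\tfrac12\sigma_n^2\,\psi_*\,w(\mathsf Pz)^*+O(\varepsilon+\sigma_n^3).$$

By (9), $\langle\mathsf Pz,U_{t,0}Ee_2\rangle=1/\sqrt2$ and $\langle\gamma_t,w\rangle=1+O(y_0+\sigma_n)$. Substitution in (28) yields

$$\beta_2(\theta^L_n)=\frac{y_0\sigma_n^2}{4\mathrm e}+O(y_0^2\sigma_n^2+\sigma_n^3+\varepsilon).$$

Finally, $f_L(x^{\rm test};\theta^L_n)=\beta_2(\theta^L_n)+O(\varepsilon)$ by Proposition 3.1. ∎

## F. Related Work

**Depth limits of Transformers.** Bordelon et al. (2024a) used dynamical mean-field theory to predict that attention weights freeze under $L^{-1/2}$ scaling. The closest theorem to ours is Theorem D.1 of [NFD], which builds on Yao et al. (2025). Yao et al. (2026) track weight-reuse responses in blocks containing both attention and an MLP. Their depth-uniform training bounds concern one update.

**Depth limits of residual networks.** Yang et al. (2024) derive the sequential limit of linear depth-$\mu$P networks. Zhang & Hayou (2026) prove a joint width–depth limit for linear networks at a fixed number of steps. They also expand around the initialization flow, as (5) does. Chaintron et al. (2026) treat $1/L$ scaling over bounded horizons and identify that limit as gradient descent in a Hilbert space.

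**Origins of the tools.** Chizat et al. (2022) represented infinitely wide linear networks by deterministic operators. The propagator $U$ is Biane's (1997) free multiplicative Brownian motion, and the $X_k$ are multiple integrals of the kind studied by Biane & Speicher (1998). Lemma D.2 adapts the Polyak–Łojasiewicz path-length argument (Polyak, 1963). Slow drift along a manifold of minimizers is known for noise-driven training (Li et al., 2022). In Theorem 3.4 the drift is instead deterministic and caused by finite depth.

## References

[NFD] Anonymous. A theory of feature learning dynamics in Transformers: How depth reshape learning dynamics. Manuscript submitted to ICML.

Biane, P. (1997). Segal–Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. *J. Funct. Anal.* 144.

Biane, P., Speicher, R. (1998). Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Relat. Fields* 112.

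Bordelon, B., Chaudhry, H., Pehlevan, C. (2024a). Infinite limits of multi-head Transformer dynamics. *NeurIPS*.

Bordelon, B., Noci, L., Li, M., Hanin, B., Pehlevan, C. (2024b). Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit. *ICLR*.

Bożejko, M. (1991). A $q$-deformed probability, Nelson's inequality and central limit theorems. In *Nonlinear Fields: Classical, Random, Semiclassical*.

Chaintron, L.-P., Chizat, L., Maass, J. (2026). Infinite ResNets are Gaussian mean ODEs. arXiv:2610.41514.

Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. (2022). Infinite-width limit of deep linear neural networks. arXiv:2211.16980.

Haagerup, U. (1979). An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.* 50.

Li, Z., Wang, T., Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.

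Polyak, B. T. (1963). Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.* 3.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.

Yang, G. (2020). Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

Yang, G., Yu, D., Zhu, C., Hayou, S. (2024). Tensor Programs VI: Feature learning in infinite-depth neural networks. *ICLR*.

Yao, Z., Wu, R., Gao, T. (2025). Feature learning dynamics in infinite-depth neural networks. arXiv:2512.21075.

Yao, Z., Wu, R., Gao, T. (2026). Beyond stability: Attention-to-MLP interaction in infinite-depth Transformers. arXiv:2612.26055.

Zhang, R., Hayou, S. (2026). Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.
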